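\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Worst-Case Complexity of Monotone and Semi-Monotone Goldstein Line Search\\ for Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Goldstein Line Search for Convex Problems}
\institute{}
\maketitle

\begin{abstract}
Goldstein line searches put no fixed cap on the step size, and the
semi-monotone condition of Shabani and Breu{\ss} accepts even longer steps.
In this paper we study how many iterations the proximal gradient method needs
with these rules to reach accuracy $\eps$ on convex composite problems whose
smooth part has a Lipschitz gradient. The worst case is taken over all
dimensions and all admissible steps, with bounded initial error and bounded
initial distance to a minimizer. For the monotone rule with sufficient decrease
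parameter $1/10\le\theta_1<1/2$, the complexity is $\Theta(\eps^{-p})$, where
$p>1$ is given by an explicit formula. For example, $p\approx1.51$ for
$\theta_1=1/4$. For smaller $\theta_1$ we give lower and upper exponents that
behave like $0.35/\theta_1$ and $0.37/\theta_1$ as $\theta_1\to0$. For the
semi-monotone rule with any weight $0<\eta<1$ and memory $N\ge2$, the complexity
is $\exp(\Theta(\ln^2(1/\eps)))$, already for smooth functions of three
variables. Our lower and upper constants in this exponent agree for $N=2$, and
for every $N$ in the limit $\theta_1\to0$. A safeguard that still lets the
steps grow geometrically restores the bound $O(1/\eps)$.

\keywords{Line search \and Goldstein quotient \and Non-monotone technique \and
Convex optimization \and Worst-case complexity}
\end{abstract}

\section{Introduction}

A line search lets the objective function decide how far an iterative method
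moves. The Armijo condition \cite{arm} asks for sufficient decrease, and the
conditions of Goldstein \cite{Go} and Wolfe \cite{Wo} also exclude steps that
are too short. The latter two need no cap on the step size, so they can follow
flat parts of the objective with very long steps. Non-monotone techniques
\cite{GLL,ZH} go further by measuring the decrease from a reference value that
may exceed the current function value.

We consider the problem
\begin{equation}\label{e:prob}
\min_{x\in\mathbb{R}^n}~F(x)=f(x)+c(x)
\end{equation}
where $f,c:\mathbb{R}^n\to\mathbb{R}$ are convex, $\nabla f$ is Lipschitz
continuous, and a minimizer $x^*$ exists. Basis pursuit denoising in sparse
recovery is a typical instance. For \eqref{e:prob}, Shabani and Breu{\ss}
combine proximal gradient directions with a monotone \cite{SB1} and a
semi-monotone \cite{SB2} Goldstein search. They leave the complexity of this
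approach to future work. One may expect the usual bound $O(1/\eps)$, with a
constant determined by the initial error and $\|x_0-x^*\|$. However, a long step
can lower the function value while moving away from all minimizers. The
complexity depends on how far this effect can accumulate.

{\bf Contribution and related work.}
Let $K(\eps)$ be the number of iterations needed for accuracy $\eps$, in the
worst case over all dimensions, all normalized problems and all admissible
steps (see Section~\ref{s:review}). Let $\theta_1$ be the sufficient decrease
parameter. We put $\kappa=(1-\theta_1)/\theta_1$ and, for $\theta_1<1/2$,
\begin{equation}\label{e:p}
p=\max\Big\{\frac{\ln z}{\ln q}~:~q,z\in(0,1),~~
\frac{q}{z(1-q)}+\frac{q}{1-z}\le\kappa\Big\}
\end{equation}
For the monotone rule, Theorem~\ref{t:mono} shows that
$K(\eps)=\Theta(\eps^{-p})$ if $1/10\le\theta_1<1/2$. The exponent is about
$1.11$, $1.51$ and $3.46$ for $\theta_1=0.4$, $0.25$ and $0.1$. For
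$\theta_1<1/10$ we obtain the lower exponent $\frac12\kappa\ln2$ and the upper
exponent $1+\kappa/e$. For the common choice $\theta_1=10^{-4}$ these are about
$3465$ and $3679$.

For the semi-monotone rule with weight $0<\eta<1$ and memory $N\ge2$,
Theorems~\ref{t:up} and~\ref{t:low} show that $\ln K(\eps)$ has the exact order
$\ln^2(1/\eps)$. Hence no polynomial bound holds, however small $\eta$ is, and
this is so even in three variables. For $N=2$ we get
\[
K(\eps)=\exp\Big((1+o(1))\,\frac{\ln^2(1/\eps)}{2\ln(1/\eta)}\Big)
\]
All our lower bounds use smooth problems, and for smooth problems these three
theorems also hold with the weak Wolfe conditions. Theorem~\ref{t:safe} gives a
safeguard that restores the bound $O(1/\eps)$.

The earlier $O(1/\eps)$ results known to us rest on one of three assumptions.
The first is $\theta_1\ge1/2$ in a monotone search. For smooth problems the
distance to a minimizer then cannot increase \cite{Gon}. The second is a cap on
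the step size, see \cite{BN} for monotone and \cite{AB} for non-monotone
methods. The third is a bounded level set, whose radius then replaces
$\|x_0-x^*\|$, see e.g.\ \cite[Appendix~G]{FMVS}. Complexity bounds for the
smooth Goldstein search underlying \cite{SB1,SB2} are given in \cite{NK}. For
exact line search, the exact rate is known in the strongly convex case
\cite{KGT}, and the iterates need not converge in the convex case \cite{BP}. We
are not aware of an earlier determination of the exponent \eqref{e:p} or of the
order in the semi-monotone case.

Our lower bounds borrow two ideas from performance estimation \cite{DT,THG}: a
run is described by a Gram matrix, and a smooth convex function is then fitted
to it. Chains of simple convex pieces also appear in recent lower bounds for
predetermined step sizes \cite{JCY}, which do not cover line searches.

\section{Review of the Goldstein Strategies}\label{s:review}

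We write $F_k=F(x_k)$ and $\nabla f_k=\nabla f(x_k)$. The iteration of
\cite{SB1,SB2} is
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad
d_k=\operatorname*{argmin}_{d}\Big\{\nabla f_k^Td+c(x_k+d)+\frac{\|d\|^2}{2\tau_k}\Big\}
\]
with $0<\tau_{\min}\le\tau_k\le\tau_{\max}$. If $d_k=0$, then $x_k$ is a
minimizer and the method stops. Otherwise
\[
\Delta_k=\nabla f_k^Td_k+c(x_k+d_k)-c(x_k)
\]
is negative, and the Goldstein quotient is
$\nu(\alpha)=(F(x_k+\alpha d_k)-F_k)/(\alpha\Delta_k)$.

Fix $0<\theta_1<\theta_2<1$, a weight $\eta\in[0,1)$ and a memory $N\ge1$. Let
\[
M_k=\max\{F_j:~j\ge0,~k-N<j\le k\},\qquad R_k=\eta M_k+(1-\eta)F_k
\]
We call $\alpha_k>0$ \emph{admissible} if it satisfies the condition of \cite{SB2},
\begin{equation}\label{e:gold}
F_k+\theta_2\alpha_k\Delta_k~\le~F_{k+1}~\le~R_k+\theta_1\alpha_k\Delta_k
\end{equation}
The rule is \emph{monotone} for $\eta=0$, in which case we take $N=1$. It is
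\emph{semi-monotone} for $\eta>0$ and $N\ge2$. The quotient $\nu$ is continuous,
with a limit of at least $1$ as $\alpha\to0$ and of at most $0$ as
$\alpha\to\infty$. So there is always a step with $\nu=\theta_1$, and it is
admissible. A \emph{run} is any sequence generated with admissible steps.

\begin{remark}
In \cite{SB2}, condition \eqref{e:gold} motivates the product test
$\nu|1-\lambda|\ge\theta$, where $\lambda=\nu+(R_k-F_k)/(\alpha|\Delta_k|)$. For
$\eta=0$, $c=0$ and $0<\theta<1/4$, this test is \eqref{e:gold} with
$\theta_1+\theta_2=1$ and $\theta_1\theta_2=\theta$. If $R_k>F_k$, however, it
accepts every sufficiently short step, so it cannot give a complexity bound on
its own. We therefore study \eqref{e:gold}. Varying weights $\eta_k\le\eta$ and
shorter memories only lower $R_k$, so our upper bounds cover them.
\end{remark}

After shifting and rescaling $x$ and $F$, we assume throughout that
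\begin{equation}\label{e:norm}
\nabla f\text{ is $1$-Lipschitz},\qquad x^*=0,\qquad F(x^*)=0,\qquad
\|x_0\|\le1,\qquad F_0\le1
\end{equation}
The bounds on $\tau_k$ refer to this scale. We define $K(\eps)$ as the supremum
of $\inf\{k:F_k\le\eps\}$ over all $n$, all problems with \eqref{e:norm} and all
runs. Constants in $O$, $\Omega$, $\Theta$ and $\asymp$ may depend on
$\theta_1,\theta_2,\eta,N,\tau_{\min},\tau_{\max}$, but never on $n$ or $\eps$.
We use the notation
\[
a_k=\alpha_k\tau_k,\qquad A_k=\sum_{j<k}a_j,\qquad w_k=\alpha_k|\Delta_k|,\qquad
\Lambda=\ln(1/\eps)
\]
If a run stops at $x_k$, we put $F_j=w_j=0$ for $j\ge k$. For $c=0$ the method
is $x_{k+1}=x_k-a_k\nabla f_k$ with $w_k=a_k\|\nabla f_k\|^2$. In this case
\eqref{e:gold} is a condition on $a_k$ alone, and it is invariant under
rescaling.

\section{Tools for the Complexity Analysis}

\subsection{Bounds on the Step Sizes}

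The main point of the first lemma is \eqref{e:key}. It limits the current step
by testing all earlier subgradient inequalities at the \emph{next} iterate.

\begin{lemma}\label{l:basic}
Let $W=N/(\theta_1(1-\eta)^N)$. Every run has the following properties.
\begin{itemize}
\item[P1.] $a_k\ge a_{\min}:=\min\{\tau_{\min},2(1-\theta_2)\}$.
\item[P2.] $M_k$ is non-increasing, and $M_k-F_k+w_k\le\frac WN(M_k-M_{k+N})$.
\item[P3.] There are numbers $E_k\ge0$ with $E_0=1+2\tau_{\max}W$ and
\begin{align}
E_{k+1}&\le E_k+a_k(w_k-2F_k)\label{e:E}\\
a_kF_k&\le E_k+A_kF_{k+1}+\sqrt{E_{k+1}}\label{e:key}
\end{align}
\end{itemize}
Properties P2 and P3 need only the right inequality in \eqref{e:gold}.
\end{lemma}

\begin{proof}
Let $g_k=-d_k/\tau_k$. Then $g_k-\nabla f_k\in\partial c(x_k+d_k)$, and
convexity gives
\begin{equation}\label{e:minor}
F(y)\ge F_k+\Delta_k+\tau_k\|g_k\|^2+g_k^T(y-x_k)\qquad\text{for all }y
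\end{equation}
Taking $y=x_k$ shows that $\tau_k\|g_k\|^2\le|\Delta_k|$. Hence
$s_k=\|x_{k+1}-x_k\|$ satisfies $s_k^2\le a_kw_k$.

\emph{P1.} If $\alpha_k\ge1$, then $a_k\ge\tau_{\min}$. Otherwise smoothness of
$f$ and convexity of $c$ give $F_{k+1}\le F_k-w_k+s_k^2/2\le F_k-(1-a_k/2)w_k$.
The left inequality in \eqref{e:gold} then yields $1-a_k/2\le\theta_2$.

\emph{P2.} We have $F_{k+1}\le R_k\le M_k$, so $M_{k+1}\le M_k$. For $i\ge k$ it
follows that
\begin{equation}\label{e:deficit}
M_k-F_{i+1}\ge(1-\eta)(M_k-F_i)+\theta_1w_i
\end{equation}
By induction, $M_k-F_i\ge\theta_1(1-\eta)^N(M_k-F_k+w_k)$ for $k<i\le k+N$. This
proves P2. Summing over $k$ gives $\sum_kw_k\le W$.

\emph{P3.} By \eqref{e:minor} and $a_k|\Delta_k|=\tau_kw_k$,
\[
\|x_{k+1}-y\|^2\le\|x_k-y\|^2+2a_k(F(y)-F_k)+2\tau_kw_k+s_k^2
\]
Define $E_{k+1}=E_k+s_k^2-2a_kF_k$. Then \eqref{e:E} holds, and summation gives
\[
\|x_k-y\|^2\le\|x_0-y\|^2-1+E_k+2A_kF(y)
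\]
For $y=0$ we obtain $\|x_k\|^2\le E_k$. For $y=x_{k+1}$ we therefore obtain
\[
s_k^2\le E_{k+1}+2\sqrt{E_{k+1}}+E_k+2A_kF_{k+1}
\]
Substituting $s_k^2=E_{k+1}-E_k+2a_kF_k$ gives \eqref{e:key}. \qed
\end{proof}

\begin{remark}\label{r:wolfe}
Let $c=0$. The weak Wolfe condition
$\nabla f_{k+1}^T\nabla f_k\le\theta_2\|\nabla f_k\|^2$ implies
$a_k\ge1-\theta_2$, which can replace P1. By convexity, this condition follows
from the left inequality in \eqref{e:gold}. So Theorems~\ref{t:mono}--\ref{t:low}
remain true when it replaces that inequality.
\end{remark}

\subsection{Construction of Hard Problems}

Our hard runs first move far away from the minimizers in a few steps. They then
return slowly along a narrow valley. The next lemma reduces their construction
to a question about affine functions.

Let $\ell_0,\dots,\ell_T$ be affine functions on $\mathbb{R}^n$ with gradients
$g_0,\dots,g_T$, and let $\ell_*=0$ and $g_*=0$. Given $\sigma\in(0,1]$, we say
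that $\ell_k$ \emph{dominates} at $x$ if
\[
\ell_k(x)-\ell_j(x)\ge\sigma\big(\|g_k\|^2+\|g_j\|^2\big)
\qquad\text{for all }j\in\{*,0,\dots,T\}\setminus\{k\}
\]
These functions, together with points $x_*,x_0,\dots,x_{T+1}$, form a
\emph{$\sigma$-skeleton} if
\begin{itemize}
\item[S1.] $x_{k+1}=x_k-a_kg_k$ with $a_k\ge\sigma$, and
$\|g_k\|\ge\sigma\|g_T\|>0$, for $0\le k\le T$;
\item[S2.] $\ell_k$ dominates at $x_k$ for $k\in\{*,0,\dots,T\}$, and $\ell_T$
dominates at $x_{T+1}$;
\item[S3.] $\|x_0-x_*\|\le1/\sigma$.
\end{itemize}
We write $\varphi_k=\ell_k(x_k)$ and $\bar w_k=a_k\|g_k\|^2$ for $0\le k\le T$,
and $\varphi_{T+1}=\ell_T(x_{T+1})$.

\begin{lemma}\label{l:skel}
Given a $\sigma$-skeleton, let $L=(6+\kappa)/\sigma^3$. There is a convex
function $f$ on $\mathbb{R}^{n+1}$ with $L$-Lipschitz gradient and minimum $0$,
and a sequence of gradient steps starting within distance $2/\sigma$ of a
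minimizer, such that:
\begin{itemize}
\item[i.] $\varphi_k\le f_k\le\varphi_k+\varphi_T$ for $k\le T$, and for $k<T$,
\[
\bar w_k\le w_k\le\bar w_k+\varphi_T,\qquad
f_k-f_{k+1}-\theta_1w_k=\varphi_k-\varphi_{k+1}-\theta_1\bar w_k
\]
\item[ii.] The first $T$ steps are followed by at least $a_T$ steps with
Goldstein quotient $\theta_1$, during which $f_k\ge\varphi_{T+1}$.
\end{itemize}
In particular, if the first $T$ steps are admissible, then $K(\eps)\ge a_T$ for
every $\eps<\frac{\sigma^2}{4L}\min_{0\le k\le T+1}\varphi_k$.
\end{lemma}

\begin{proof}
Put $y_T=\sqrt\kappa\,\|g_T\|/L$ and define $y_k$ backwards by
$y_{k+1}=(1-La_k)y_k$. Since $La_k\ge6$, we have
$|y_k|\le2|y_{k+1}|/(La_k)\le|y_{k+1}|/3$. Thus
$a_kL^2y_k^2\le\frac23Ly_{k+1}^2$, and
\begin{equation}\label{e:y}
\sum_{k<T}a_kL^2y_k^2\le Ly_T^2=\frac\kappa L\|g_T\|^2\le\sigma\|g_T\|^2\le\varphi_T
\end{equation}
Let $\tilde\ell_*=0$ and
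$\tilde\ell_k=\ell_k+\theta_1\sum_{k\le j<T}a_jL^2y_j^2-\frac L2y_k^2$. By
\eqref{e:y} and S1, $|\tilde\ell_k-\ell_k|\le\kappa\|g_k\|^2/(L\sigma^2)$. Our
choice of $L$ gives $\sigma-\kappa/(L\sigma^2)\ge1/L$. So wherever $\ell_k$
dominates,
\begin{equation}\label{e:interp}
\tilde\ell_k(x)-\tilde\ell_j(x)\ge\frac1{2L}\|g_k-g_j\|^2\qquad\text{for all }j
\end{equation}
This is the interpolation condition of \cite{THG}. To be explicit, let
\[
\phi(x)=\min_u\Big\{\max_j\Big(\tilde\ell_j(u)+\frac{\|g_j\|^2}{2L}\Big)+\frac L2\|u-x\|^2\Big\}
\]
As a Moreau envelope, $\phi$ is convex with $L$-Lipschitz gradient. Condition
\eqref{e:interp} says that the index $k$ attains the inner maximum at
$u=x-g_k/L$. This $u$ is then the minimizer, so $\phi(x)=\tilde\ell_k(x)$ and
$\nabla\phi(x)=g_k$.

Let $f(x,y)=\phi(x)+\frac L2y^2$. It has the minimizer $(x_*,0)$ with value $0$.
By S2, $2\sigma\|g_0\|^2\le g_0^T(x_0-x_*)$. Hence
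$|y_0|\le y_T\le\sigma\|g_0\|\le1/\sigma$, which bounds the initial distance.
The step sizes $a_0,\dots,a_{T-1}$ generate the points $(x_k,y_k)$, with
\[
f_k=\varphi_k+\theta_1\sum_{k\le j<T}a_jL^2y_j^2,\qquad w_k=\bar w_k+a_kL^2y_k^2
\]
Together with \eqref{e:y}, this proves i.

From $(x_T,y_T)$ on we use the step size $2/L$. As $\ell_T$ dominates on the
segment $[x_T,x_{T+1}]$, the iterates are $(x_T-2ig_T/L,(-1)^iy_T)$ for
$0\le i\le La_T/2$. Each of these steps lowers $f$ by $2\|g_T\|^2/L$ and has
$w_k=2(1+\kappa)\|g_T\|^2/L$. Its quotient is therefore $1/(1+\kappa)=\theta_1$.
There are $\lfloor La_T/2\rfloor\ge a_T$ such steps, and the values stay between
$\varphi_{T+1}$ and $f_T=\varphi_T$. This proves ii. The last claim follows by
rescaling to \eqref{e:norm}. \qed
\end{proof}

\section{Complexity of the Monotone Strategy}

\subsection{Properties of the Exponent}

For $q,z\in(0,1)$ let
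\[
\Gamma(q,z)=\kappa\,\frac{(1-q)(1-z)}{1-qz}
\]
The constraint in \eqref{e:p} is equivalent to $\Gamma(q,z)\ge q/z$. Later $q$
will be the ratio $F_{k+1}/F_k$ and $z$ the ratio $A_k/A_{k+1}$.

\begin{lemma}\label{l:exp}
Let $\kappa>1$.
\begin{itemize}
\item[i.] The maximum in \eqref{e:p} is attained, and $1<p\le1+\kappa/e$.
\item[ii.] There are $\beta>0$ and $\gamma\in(0,1)$ with $p=(1+\beta)/(1-\gamma)$
such that $\Gamma(q,z)\le q^{-\beta}z^{-\gamma}$ for all $q,z\in(0,1)$.
\item[iii.] There are $0<z<q<1$ with $\Gamma(q,z)=q/z$ and
$\sqrt z\,(1+\sqrt q)\le1$ for which $\ln z/\ln q$ equals $p$ if $\kappa\le9$,
and is at least $\frac12\kappa\ln2$ if $\kappa>9$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q=e^{-u}$, $z=e^{-v}$ and $h(u,v)=\ln\Gamma(q,z)$. The function
\[
\kappa/\Gamma=1+\sum_{i\ge1}\big(e^{-iu}+e^{-iv}\big)
\]
is log-convex. So $h$ is concave, and its partial derivatives are positive.
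Problem \eqref{e:p} is to maximize $v/u$ subject to $h(u,v)\ge v-u$.

\emph{i.} For small $q$ the choice $z=q/\sqrt\kappa$ is feasible and has a value
$p_0>1$. A feasible pair with $v\ge p_0u$ satisfies $1<q/z\le\kappa(1-q)$. Hence
$1-q\ge1/\kappa$ and $(p_0-1)u\le v-u\le\ln\kappa$, so these pairs form a
compact set. Moreover $v-u\le\ln(\kappa u)\le\kappa u/e$.

\emph{ii.} Let $(u_*,v_*)$ be a maximizer and $(\beta,\gamma)=\nabla h(u_*,v_*)$.
On the ray $v=pu$ we have $h\le v-u$, since otherwise we could increase $v$.
Equality holds at $(u_*,v_*)$. Differentiating along the ray gives
\begin{equation}\label{e:opt}
\beta u_*+\gamma v_*=v_*-u_*=h(u_*,v_*)
\end{equation}
Thus $(1-\gamma)p=1+\beta$, and concavity gives $h(u,v)\le\beta u+\gamma v$.

\emph{iii.} Let $\kappa\le9$, and let $(q,z)$ correspond to $(u_*,v_*)$. The
function $B(t)=t/(e^t-1)$ satisfies $B(0+)=1$ and $-\frac12<B'<0$ for $t>0$.
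Equation \eqref{e:opt} says that $(u_*,v_*)$ is a zero of
\[
\chi(u,v)=u+B(u)+B(v)-B(u+v)-v
\]
which increases in $u$ and decreases in $v$. In particular
$v_*\ge u_*+B(u_*)\ge1+u_*/2$, that is, $z\le\sqrt q/e$. The constraint in
\eqref{e:p} now gives $e\sqrt q/(1-q)+q\le9$. The left side increases in $q$ and
exceeds $9.04$ at $\sqrt q=0.85$, so $\sqrt q<0.85$. For $u_0=-2\ln0.85$ and
$v_0=2\ln1.85$ we have
\[
\chi(u_*,v_0)>\chi(u_0,v_0)>1.171+0.507-0.417-1.231>0
\]
Hence $v_*>v_0$, so $\sqrt z<1/1.85$ and $\sqrt z\,(1+\sqrt q)<1$.

If $\kappa>9$, take $z=1/4$ and let $q\in(1/4,1)$ solve $q/(1-q)+q/3=\kappa/4$.
Both conditions on $(q,z)$ hold. Since $u\le2\sinh(u/2)$,
\[
\frac1u\ge\frac{\sqrt q}{1-q}=\frac q{1-q}+\frac{\sqrt q}{1+\sqrt q}\ge\frac\kappa4
\]
Multiplying by $v=\ln4$ completes the proof. \qed
\end{proof}

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{t:mono}
Let $\eta=0$.
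\begin{itemize}
\item[i.] If $\theta_1\ge1/2$, then $K(\eps)=\Theta(\eps^{-1})$.
\item[ii.] If $1/10\le\theta_1<1/2$, then $K(\eps)=\Theta(\eps^{-p})$, with
$p>1$ given by \eqref{e:p}.
\item[iii.] If $\theta_1<1/10$, then $K(\eps)=\Omega(\eps^{-(\kappa\ln2)/2})$ and
$K(\eps)=O(\eps^{-p})$, where $p\le1+\kappa/e$.
\end{itemize}
The lower bounds hold for $c=0$, in dimension $O(\Lambda)$, and for the method
that always takes the longest admissible step.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We consider only indices with positive function values. Put
\[
V_k=E_k+A_kF_k,\qquad X_k=A_{k+1}F_k-A_kF_{k+1},\qquad Y_k=a_k(F_k-F_{k+1})
\]
Then $0<Y_k\le X_k$. Since $w_k\le(1+\kappa)(F_k-F_{k+1})$, the inequalities
\eqref{e:E} and \eqref{e:key} give
\begin{equation}\label{e:budget}
V_{k+1}\le V_k-X_k+\kappa Y_k,\qquad X_k\le V_k+\sqrt{V_{k+1}}
\end{equation}
If $\kappa\le1$, then $ka_{\min}F_k\le V_k\le E_0$, which is the upper bound in i.

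Let $\kappa>1$ and $\Gamma_k=\max\{1,\kappa Y_k/X_k\}\le\kappa$. Define $U_0=E_0$
and $U_{k+1}=U_k+(\Gamma_k-1)X_k$. By \eqref{e:budget} we have
$U_k\ge\max\{1,V_k\}$ and
\[
U_{k+1}\le\kappa U_k+(\kappa-1)\sqrt{U_kU_{k+1}}
\]
Thus $\sqrt{U_{k+1}}\le\kappa\sqrt{U_k}$ and $X_k\le U_k+\kappa\sqrt{U_k}$. The
function $\Psi(U)=(\sqrt U+\kappa)^2$ is concave and satisfies
$\Psi'(U)(U+\kappa\sqrt U)=\Psi(U)$. Therefore
\[
\Psi(U_{k+1})\le\Psi(U_k)+\Psi'(U_k)(\Gamma_k-1)X_k\le\Gamma_k\Psi(U_k)
\]
For $k\ge1$ we have $\kappa Y_k/X_k=\Gamma(F_{k+1}/F_k,A_k/A_{k+1})$. So
Lemma~\ref{l:exp}.ii gives
$\Gamma_k\le(F_k/F_{k+1})^\beta(A_{k+1}/A_k)^\gamma$. The product telescopes, and
\[
A_kF_k\le\Psi(U_k)\le\kappa\Psi(E_0)\Big(\frac{F_1}{F_k}\Big)^\beta\Big(\frac{A_k}{A_1}\Big)^\gamma
\]
As $F_1\le1$ and $A_1\ge a_{\min}$, we obtain $ka_{\min}\le A_k=O(F_k^{-p})$.

\emph{Lower bounds.} For i, take $T=0$, $x_*=0$, $x_0=1$, $x_1=1/2$ and
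$\ell_0(x)=\eps(4x-1)$. For $\eps\le1/16$ this is a $1$-skeleton with
$\varphi_1=\eps$ and $a_0=1/(8\eps)$, and Lemma~\ref{l:skel} applies.

Now let $\theta_1<1/2$. Take $(q,z)$ from Lemma~\ref{l:exp}.iii, and note that
$z<1/2$. For large $T$ we choose vectors $x_0,\dots,x_{T-1}$ with
\begin{equation}\label{e:gram}
\|x_k\|^2=\Big(\frac qz\Big)^k\Big(\frac1z-1-q\Big)+q^{k+1},\qquad
x_j^Tx_k=-(z^{-j}-1)q^k\quad(j<k)
\end{equation}
To see that they exist, divide row and column $k$ of this matrix by
$(q/z)^{k/2}$, and put $r=\sqrt{qz}$. The diagonal entries become at least
$1/z-1-q$. The other entries have modulus at most $r^{|k-j|}$. The inequality
$1/z-1-q\ge2r/(1-r)$ is equivalent to $(1-r)^2\ge z$, which holds because
$\sqrt z\,(1+\sqrt q)\le1$. So the scaled matrix is diagonally dominant, and
\eqref{e:gram} is a Gram matrix.

Let $x_T$ be orthogonal to all these vectors, with $\|x_T\|=\|x_{T-1}\|$. Put
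$x_{T+1}=x_T/2$ and $x_*=0$. For $k<T$ define $g_k=(x_k-x_{k+1})/a_k$, where
\[
a_k=(1-z)z^{-k-1}\quad(k\le T-2),\qquad a_{T-1}=\|x_{T-1}\|^2/q^{T-1}
\]
For $j<T$ and $k\le T$, formula \eqref{e:gram} gives
\begin{equation}\label{e:inner}
g_j^Tx_k=q^k~\text{ if }k=j\text{ or }j+2\le k<T,\qquad g_j^Tx_k\le0~\text{ otherwise}
\end{equation}
It also gives $\bar w_{T-1}=2q^{T-1}$ and, for $k\le T-2$,
\begin{equation}\label{e:w}
\bar w_k=g_k^T(x_k-x_{k+1})
=q^k\Big(1-q+\frac{q(1-qz)}{z(1-z)}\Big)-\frac{1-q}{1-z}(qz)^{k+1}
\end{equation}
Since $\Gamma(q,z)=q/z$, the large bracket equals $(1-q)/\theta_1$. Define
\[
o_k=\frac{\theta_1(1-q)(qz)^{k+1}}{(1-z)(1-qz)}\le\frac{q^k}2,\qquad
\delta=(1-2\theta_1)q^{T-1}-o_{T-1}+o_T
\]
and put $g_T=\delta x_T/\|x_T\|^2$ and $\ell_k(x)=g_k^Tx-o_k$ for $k\le T$. With
these choices,
\begin{equation}\label{e:tight}
\varphi_k-\varphi_{k+1}=\theta_1\bar w_k\qquad\text{for all }k<T
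\end{equation}

For large $T$ we have $\delta\asymp q^T$ and $\delta\ge4o_T$. By \eqref{e:inner}
and \eqref{e:w}, $q^k\le\bar w_k\le q^k/\theta_1$ for $k<T$. Also
$a_T=\|x_T\|^2/(2\delta)$. Hence $a_k\asymp z^{-k}$ and
$\|g_k\|^2\asymp(qz)^k\asymp o_k$ for all $k\le T$, which gives S1. Condition S3
is clear. For S2 we use \eqref{e:inner}, with $o_*=0$:
\begin{itemize}
\item At $x_k$ with $k<T$, and for $j<k$, we have $\ell_k-\ell_j\ge o_j-o_k$.
\item At $x_k$ with $k<T$, and for $j>k$ or $j=*$, we have
$\ell_k-\ell_j\ge q^k-o_k\ge o_k$.
\item At $x_T$ and $x_{T+1}$, and for $j\ne T$, we have $\ell_T\ge o_T$ and
$\ell_j\le-o_j$.
\item At $x_*$ we have $\ell_j=-o_j$.
\end{itemize}
Each gap is at least $(1-qz)\max\{o_k,o_j\}$. So we have a $\sigma$-skeleton in
$\mathbb{R}^{T+1}$, with $\sigma$ independent of $T$.

By \eqref{e:tight}, all steps in Lemma~\ref{l:skel} have quotient $\theta_1$.
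They are the longest admissible steps, because for smooth convex $f$ the
quotient is strictly decreasing where it is below $1$. Finally
$\min_k\varphi_k\asymp q^T$ and $a_T\asymp z^{-T}$. Choosing $T$ with
$q^T\asymp\eps$ gives $K(\eps)=\Omega(\eps^{-\ln z/\ln q})$. Since $\kappa\le9$
means $\theta_1\ge1/10$, Lemma~\ref{l:exp} yields ii and iii. \qed
\end{proof}

\section{Complexity of the Semi-Monotone Strategy}

For $0<\eta<1$, $N\ge2$ and $\theta\in[0,1)$ we define
\[
\pi_j(\theta)=\frac{\eta}{\eta+\theta}\big(1-(1-\eta-\theta)^j\big),\qquad
C(\theta)=\max_{1\le j<N}\frac{N-j}{-\ln\pi_j(\theta)}
\]
Note that $\pi_1=\eta$, $\pi_{j+1}=\eta+(1-\eta-\theta)\pi_j$ and $0<\pi_j<1$. We
will prove that
\begin{equation}\label{e:semi}
\big(\tfrac12C(\theta_1)-o(1)\big)\Lambda^2~\le~\ln K(\eps)~\le~\tfrac12C(0)\Lambda^2+O(\Lambda)
\end{equation}
For $N=2$ we have $C(\theta_1)=C(0)=1/\ln(1/\eta)$. For every $N$ we have
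$C(\theta_1)\to C(0)$ as $\theta_1\to0$.

\subsection{A Quasi-Polynomial Upper Bound}

\begin{theorem}\label{t:up}
If $0<\eta<1$ and $N\ge2$, then $\ln K(\eps)\le\frac12C(0)\Lambda^2+O(\Lambda)$.
\end{theorem}

\begin{proof}
Suppose that $F_k>\eps$ for all $k\le\bar k$. Let $U_k=E_k+A_kM_k$. By
\eqref{e:E} and P2,
\begin{equation}\label{e:U}
U_{k+1}\le U_k+a_k(w_k+M_k-2F_k)
\end{equation}
Call an index $k<\bar k$ \emph{large} if $M_k-F_k+w_k>M_k/2$. If $k$ is not
large, then $F_k\ge M_k/2$, and \eqref{e:U} gives $U_{k+1}\le U_k$. If $k$ is
large, then P2 gives $M_{k+N}\le(1-N/(2W))M_k$. Since $\eps<M_k\le1$ for
$k\le\bar k$, each residue class modulo $N$ contains $O(\Lambda)$ large indices.

Let $k$ be large and $m_k=(2+1/\theta_1)M_k/F_k$. We have $w_k\le M_k/\theta_1$,
and \eqref{e:key} gives $a_kF_k\le U_k+\sqrt{U_{k+1}}$. So \eqref{e:U} yields
$U_{k+1}\le m_k(U_k+\sqrt{U_{k+1}})$, and hence $U_{k+1}\le2m_kU_k+m_k^2$. As
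$m_k=O(1/\eps)$, the quantity $\max\{U_k,1/\eps\}$ grows at most by a factor
$O(M_k/F_k)$ in this step. Using $\bar ka_{\min}\eps\le U_{\bar k}$, we obtain
\begin{equation}\label{e:layer}
\ln\bar k\le O(\Lambda)+\sum_{k\text{ large}}\ln\frac{M_k}{F_k}
\le O(\Lambda)+\int_1^\Lambda|I(s)|\,ds
\end{equation}
where $I(s)=\{k<\bar k:F_k<e^{-s}M_k\}$.

Fix $s\in[1,\Lambda]$. Cover $I(s)$ by disjoint blocks of $N$ consecutive
indices, each starting at the first element of $I(s)$ that is not yet covered.
Suppose that the block starting at $k$ contains $N-j$ elements of $I(s)$. Each
of them has $M_k-F_i\ge(1-e^{-s})M_k$, and every index of the block comes at
most $j$ steps after one of them. By \eqref{e:deficit},
\[
M_{k+N-1}\le\big(1-(1-e^{-s})(1-\eta)^j\big)M_k
\]
At the start of the last block we still have $M_k>e^s\eps$. Taking logarithms
and summing over the other blocks gives
\[
|I(s)|\le N+(\Lambda-s)\max_{0\le j<N}\frac{N-j}{-\ln\big(1-(1-e^{-s})(1-\eta)^j\big)}
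\]
The terms with $j\ge1$ are smooth functions of $e^{-s}\in[0,1/e]$, and the term
with $j=0$ is $N/s$. So the maximum is at most $C(0)+O(e^{-s})$. Inserting this
in \eqref{e:layer} proves the theorem. \qed
\end{proof}

\subsection{Lower Bounds of the Same Order}

Let $K_3(\eps)\le K(\eps)$ be the worst case over problems with $c=0$ and $n=3$.

\begin{theorem}\label{t:low}
If $0<\eta<1$ and $N\ge2$, then
\[
\liminf_{\eps\to0}\frac{\ln K(\eps)}{\Lambda^2}\ge\frac{C(\theta_1)}2,\qquad
\liminf_{\eps\to0}\frac{\ln K_3(\eps)}{\Lambda^2}\ge\frac{N-1}{2\ln(1/\eta)}
\]
The first bound holds for $c=0$ in dimension $O(\Lambda)$.
\end{theorem}

\begin{proof}
Write $\pi_i=\pi_i(\theta_1)$. For the first bound let $j$ attain
$C(\theta_1)$, and for the second let $j=1$. Then $\pi_1\le\dots\le\pi_j$.
Indeed, the sequence increases if $\eta+\theta_1<1$, and otherwise
$\pi_i\le\pi_1$ for all $i$, which forces $j=1$. Fix $\zeta\in(0,1)$ and put
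\[
\varrho=(1-\zeta)\pi_j,\qquad\bar\theta=(\theta_1+\theta_2)/2
\]
Constants may now also depend on $\zeta$. Let $S$ be a large constant, let $m$
be the largest integer with $\varrho^m\ge S\eps$, and let $T=mN+1$.

In both skeletons the indices $iN,\dots,iN+N-1$ form a cycle of \emph{height}
$H=\varphi_{iN}=\varrho^i$, and $\varphi_T=\eps$. The first value of a cycle
stays in memory throughout the cycle. So by Lemma~\ref{l:skel}.i, a step $k<T$
is admissible if
\begin{equation}\label{e:margin}
\eta H+(1-\eta)\varphi_k-\varphi_{k+1}-\theta_1\bar w_k\ge2\eps,\qquad
\varphi_{k+1}-\varphi_k+\theta_2\bar w_k\ge\eps
\end{equation}
We construct $\sigma$-skeletons, with $\sigma$ independent of $\eps$, that
satisfy \eqref{e:margin}, $\min_k\varphi_k\ge\eps/4$ and
\begin{equation}\label{e:goal}
\ln a_T\ge\frac{N-j}{2\ln(1/\varrho)}\Lambda^2-O(\Lambda)
\end{equation}
The theorem then follows from Lemma~\ref{l:skel} by letting $\zeta\to0$.

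\emph{First bound.} In a cycle of height $H$ we prescribe the values $\varphi_k$ as
\[
H,\quad\underbrace{\eps,\dots,\eps}_{N-j},\quad(1-\zeta)\pi_1H,~\dots,~(1-\zeta)\pi_{j-1}H
\]
We prescribe $\bar w_k=H/\bar\theta$ at the first index and
$\bar w_k=\varphi_k+\zeta\eta H$ at the others. Let
$2b=\min\{1-\theta_1/\bar\theta,\,(1-\theta_1)\zeta\eta,\,\theta_2\zeta\eta\}$.
Then $\bar w_k\ge\varphi_k+2bH$. If $S$ is large, then
$\eps\le(1-\zeta)\eta H$, and the recursion for $\pi_i$ shows that both left
sides in \eqref{e:margin} are at least $2bH-\eps\ge2\eps$.

Put $\delta_k=(1+b)\varphi_k$. Let $x_0,\dots,x_T$ be orthogonal vectors with
lengths $r_k$, where $r_0=1$ and
\begin{equation}\label{e:ratio}
\frac{r_{k+1}^2}{r_k^2}=\frac{\bar w_k}{\delta_k}-1\ge\frac{bH}{2\varphi_k}
\end{equation}
Let $x_{T+1}=x_T/2$, $x_*=0$ and $\ell_k(x)=g_k^Tx-b\varphi_k$, where
\[
g_k=\frac{\delta_k}{r_k^2}(x_k-x_{k+1})\quad(k<T),\qquad g_T=\frac{\delta_T}{r_T^2}x_T
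\]
Then $a_k=r_k^2/\delta_k$ for $k<T$ and $a_T=r_T^2/(2\delta_T)$. The numbers
$\varphi_k$ and $\bar w_k$ are as prescribed, and
$\varphi_{T+1}=(1-b)\eps/2\ge\eps/4$.

For $S\ge(2/b)^N$, any $N$ consecutive ratios \eqref{e:ratio} have a product of
at least $1$. Hence $r_i^2\ge(b/2)^Nr_k^2$ for $i\ge k$. Together with
$\|g_k\|\ge\delta_k/r_k$, this gives S1. It also gives
$\|g_k\|^2=O(\varphi_k)$. By orthogonality, $\ell_k\le-b\varphi_k$ at all points
of the skeleton where another function has to dominate. So S2 holds, and S3 is
clear. Finally, \eqref{e:ratio} gives
\[
\ln r_T^2\ge(N-j)\sum_{i<m}\ln(\varrho^i/\eps)-O(m)
\]
Since $m=\Lambda/\ln(1/\varrho)+O(1)$, this proves \eqref{e:goal}.

\emph{Second bound.} We use a planar polygon that bounces between the two
coordinate axes. Let $J=m(N-1)$, $\omega=\varrho^{-1/(2N-2)}>1$ and
$\xi_l=\sqrt{Q\eps}\,\omega^l$ for $0\le l\le J+1$. We first choose the constant
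$Q\ge1$ large, and then $S$ so large that all $\xi_l\le\omega\sqrt{Q/S}$ are as
small as needed. Put $u_l=(1,\xi_l)$ for even $l$ and $u_l=(\xi_l,1)$ for odd
$l$. The vertices are
\[
v_l=r_lu_l,\qquad r_0=1/\xi_1,\qquad r_{l+1}=r_l/(2\xi_{l+1})
\]
For $l\le J$ we have $v_l-v_{l+1}=r_{l+1}h_l$, where
$h_l=2\xi_{l+1}u_l-u_{l+1}$ and $\|h_l\|\asymp1$. If $i-l$ is odd, then
$h_l^Tu_i<0$. If $i-l$ is even, then
\[
h_l^Tu_i=\xi_{l+1}-\xi_i(1-2\xi_l\xi_{l+1})\le\xi_{l+1}
\]
This is negative for $i>l$ and at least $(1-1/\omega)\xi_{l+1}$ for $i=l$. Also
$r_i\le2\xi_lr_l$ for $i<l$. So the linear function $\psi_l(x)=h_l^Tx/h_l^Tv_l$
satisfies $\psi_l(v_i)\le1/16$ for $i\ne l$, and
\begin{equation}\label{e:psi}
t_l:=\psi_l(v_l-v_{l+1})\asymp\xi_{l+1}^{-2},\qquad
\|\nabla\psi_l\|\asymp\frac1{r_l\xi_{l+1}}
\end{equation}
The constants here depend only on $\omega$. We may assume $t_l\ge16$, and we
note that $r_l\xi_{l+1}$ increases from $1$. For $s\in[0,1]$ let
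$v_l(s)=v_l+(1-s)(v_{l+1}-v_l)/t_l$. Then
\begin{equation}\label{e:sep}
\psi_l(v_l(s))=s,\qquad\psi_i(v_l(s))\le1/8\quad(i\ne l)
\end{equation}

Every edge $l\le J$ carries the \emph{low} function $\eps(4\psi_l-1)$. An edge
$l=i(N-1)$ also carries the \emph{high} function
$H(1-2(1-\psi_l)/\bar\theta)$, with $H=\varrho^i$. The skeleton visits the edges
in order. On an edge with a high function it visits $v_l(1)$ with the high
function and then $v_l(1/2)$ with the low one. On any other edge it visits
$v_l(1)$ with the low function. It ends at $x_T=v_J(1/2)$ and
$x_{T+1}=v_J(3/8)$, and we put $x_*=v_0(0)$. All steps on edge $l$ have the
direction $-h_l$, as S1 requires.

The values in a cycle are $H,\eps,3\eps,\dots,3\eps$, and
$\varphi_{T+1}=\eps/2$. At the first index $\bar w_k=H/\bar\theta$. At the other
indices $k<T$ we have $2\eps t_l\le\bar w_k\le4\eps t_l$, so
$\bar w_k\asymp H/Q$ with constants independent of $Q$ and $S$. We choose $Q$ so
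that these $\bar w_k$ are at most $\zeta\eta H$. Then \eqref{e:margin} holds for
large $S$.

By \eqref{e:psi}, the squared gradient norms are $O(\eps^2)$ for the low
functions and $O(H^2)$ for the high ones, and S1 and S3 hold. For S2, consider a
function at a point where another one has to dominate. By \eqref{e:sep}, a high
function is at most $-(1/\bar\theta-1)H$ there. A low function is at most
$-\eps/2$, except where the high function of its own edge has to dominate, and
there it equals $3\eps\le H/2$. So S2 holds. Finally
$a_T\asymp r_J^2\xi_{J+1}^2/\eps\ge r_J^2$, and
\[
\ln r_J^2\ge\sum_{l=1}^J\ln\frac1{4\xi_l^2}=\frac{N-1}{2\ln(1/\varrho)}\Lambda^2-O(\Lambda)
\]
This proves \eqref{e:goal} for $j=1$. Lemma~\ref{l:skel} adds one variable, so
$n=3$. \qed
\end{proof}

\subsection{Restoring the Classical Rate}

The runs above contain steps that are long compared with the sum of all earlier
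steps. It is enough to exclude these. Define the cap
\[
\bar\alpha_k=\frac1{\tau_k}\Big(\tau_{\max}+\frac{A_k}{2W}\Big)
\]
It uses only parameters of the method and earlier step sizes, and it allows
geometric growth. We call $\alpha_k\le\bar\alpha_k$ \emph{safeguarded} if it is
admissible, or if it equals $\bar\alpha_k$ and satisfies the right inequality in
\eqref{e:gold}. Such a step exists, since either $\nu(\bar\alpha_k)\ge\theta_1$
or a shorter step has $\nu=\theta_1$.

\begin{theorem}\label{t:safe}
Let $0\le\eta<1$ and $N\ge1$. If all steps are safeguarded, then
$F_k\le2E_0/(ka_{\min})$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:basic} still holds, because
$\tau_k\bar\alpha_k\ge\tau_{\min}$. Let $\Sigma=\sum_{j<k}a_jM_j$. From
$E_k\ge0$, \eqref{e:E} and P2 we get
\[
2\Sigma\le E_0+2\sum_{j<k}a_j(M_j-F_j+w_j)
\le E_0+\frac{2W}N\sum_{j<k}\Big(\tau_{\max}+\frac{A_j}{2W}\Big)(M_j-M_{j+N})
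\]
For every $i$ we have $\sum_{j\ge i}(M_j-M_{j+N})\le NM_i$. Writing
$A_j=\sum_{i<j}a_i$ and exchanging the sums, we see that the right side is at
most $E_0+2W\tau_{\max}+\Sigma$. Hence $ka_{\min}F_k\le A_kM_k\le\Sigma\le2E_0$.
\qed
\end{proof}

\section{Conclusion}

We have determined the worst-case order of the monotone Goldstein strategy on
convex problems for $\theta_1\ge1/10$. We have also shown that the semi-monotone
relaxation with $0<\eta<1$ changes the complexity from polynomial to
$\exp(\Theta(\ln^2(1/\eps)))$, and that a cap on the growth of the steps removes
both losses.

Two gaps remain. For $\theta_1<1/10$ our exponents differ, by about six percent
as $\theta_1\to0$. For $N\ge3$ and fixed $\theta_1$, the two constants in
\eqref{e:semi} may differ. In addition, the lower bounds concern the acceptance
condition on general convex problems, with a hard function that depends on
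$\eps$. They leave open whether a particular choice of trial steps, or the
special structure of basis pursuit denoising, gives better bounds.

\begin{thebibliography}{99}

\bibitem{arm} Armijo, L.: Minimization of functions having Lipschitz continuous
first partial derivatives. Pac. J. Math. \textbf{16}(1), 1--3 (1966)

\bibitem{AB} Azmi, B., Bernreuther, M.: On the nonmonotone linesearch for a
class of infinite-dimensional nonsmooth problems. arXiv:2303.01878 (2023)

\bibitem{BN} Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the
forward-backward splitting method with linesearches. Optim. Methods Softw.
\textbf{31}(6), 1209--1238 (2016)

\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth
convex optimization. Math. Program. \textbf{195}, 553--603 (2022)

\bibitem{DT} Drori, Y., Teboulle, M.: Performance of first-order methods for
smooth convex minimization: a novel approach. Math. Program. \textbf{145},
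451--482 (2014)

\bibitem{FMVS} Fox, C., Mishkin, A., Vaswani, S., Schmidt, M.: Glocal
smoothness: line search and adaptive step sizes can help in theory too!
arXiv:2506.12648 (2025)

\bibitem{Go} Goldstein, A.A.: On steepest descent. J. SIAM Ser. A Control
\textbf{3}, 147--151 (1965)

\bibitem{Gon} Gonzaga, C.C.: Two facts on the convergence of the Cauchy
algorithm. J. Optim. Theory Appl. \textbf{107}, 591--600 (2000)

\bibitem{GLL} Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search
technique for Newton's method. SIAM J. Numer. Anal. \textbf{23}, 707--716 (1986)

\bibitem{JCY} Jung, M., Cho, H., Yun, C.: Stronger lower bounds for
(non-)anytime acceleration of gradient descent. arXiv:2609.04032 (2026)

\bibitem{KGT} de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case
complexity of the gradient method with exact line search for smooth strongly
convex functions. Optim. Lett. \textbf{11}, 1185--1199 (2017)

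\bibitem{NK} Neumaier, A., Kimiaei, M.: An improvement of the Goldstein line
search. Optim. Lett. \textbf{18}, 1313--1333 (2024)

\bibitem{SB1} Shabani, S., Breu{\ss}, M.: An efficient line search for sparse
reconstruction. In: SSVM 2023. LNCS, vol. 14009, pp. 471--483. Springer, Cham
(2023)

\bibitem{SB2} Shabani, S., Breu{\ss}, M.: Semi-monotone Goldstein line search
strategy with application in sparse recovery. arXiv:2503.13099 (2025)

\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex
interpolation and exact worst-case performance of first-order methods. Math.
Program. \textbf{161}, 307--345 (2017)

\bibitem{Wo} Wolfe, P.: Convergence conditions for ascent methods. SIAM Rev.
\textbf{11}, 226--235 (1969)

\bibitem{ZH} Zhang, H., Hager, W.W.: A nonmonotone line search technique and its
application to unconstrained optimization. SIAM J. Optim. \textbf{14}(4),
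1043--1056 (2004)

\end{thebibliography}
\end{document}
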